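# What a Random Projection of a Sparse Graph Reveals without Its Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse graph with adjacency matrix $A$ can be stored as the $d\times d$ matrix $PAP^T$, where $P$ assigns an independent random unit vector to each vertex. We ask what this matrix reveals to someone who does not have $P$, and we give an asymptotically exact answer. Take any two undirected graphs with subpolynomial degrees and adjacency matrices $A$ and $B$, each having about $k$ nonzero entries, and let $k^{\epsilon}\le d\le k^{1-\epsilon}$. The total variation distance between their projections is $2\Phi(\mu/2)-1+o(1)$, where $\Phi$ is the normal distribution function and
$$\mu^2=\sum_{j\ge 1}\frac1{2j}\Big(\frac dk\Big)^j(\operatorname{tr}A^j-\operatorname{tr}B^j)^2 .$$
The projection therefore reveals noisy counts of short closed walks and nothing else. In particular, cospectral graphs are indistinguishable. The range is sharp in the exponent: once $d/k\to\infty$, some cospectral graphs can be told apart with vanishing error.

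## 1 Introduction

Qiu [1] proposed representing a sparse graph by $\pi(A)=PAP^T$, where the columns of $P$ are independent and uniform on the unit sphere of $\mathbb R^d$. The matrix $P$ is the *codebook*. For a graph with $k$ edges, he argued that $d\approx\sqrt k$ supports edge queries and that $d\approx k^{m/(m+1)}$ supports queries about $A^m$. One attraction of the method is that graphs on unrelated vertex sets all land in the same space.

The queries in [1] use vertex codes, its comparisons of graphs assume a shared codebook, and its translation procedure needs both codebooks. Suppose instead that we are handed only the matrix $\pi(A)$. Can we tell whether the graph is connected, how many triangles it has, or which of two known graphs it is? The matrix is free of added noise and has at least as many entries as the graph has edges, so its size poses no obstacle.

We determine the optimal error in deciding between any two sparse graphs, including the constant, and give a test that attains it. The two graphs need not share any edges or vertices. At $d\approx\sqrt k$, the answer depends on just three numbers per graph: its numbers of edges, triangles and closed walks of length four.

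The proof has two parts. We first show that spherical codes can be exchanged for Gaussian codes at a vanishing cost in total variation. We then solve the testing problem for Gaussian codes, where the result holds for general symmetric matrices.

## 2 Related Work

The projection was introduced in [2] and analyzed in [1]. When the projection matrices are known, a sparse matrix can be recovered from a two-sided sketch [3]. We know of no earlier analysis of the spherical projection with an unknown codebook.

For Gaussian $P$, Li, Nguyen and Woodruff [4] estimated spectral moments by sums over cycles of entries. Kong and Valiant [5] developed this into a method for spectrum estimation. These works find the order $d\approx k^{1-2/j}$ needed to estimate the $j$th moment to constant relative error in the worst case. We use their statistics and show that they lose no information asymptotically, for every pair of matrices in our class.

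A Gaussian projection is a compound Wishart matrix. The ordinary Wishart matrix with $k$ degrees of freedom is close to a Gaussian matrix exactly when $d^3\ll k$ [6, 7], and the anisotropic threshold is found in [8]. Chételat and Wells [9] found further transitions of the ordinary Wishart law at the scales $k^{1-2/j}$. The closest exact results are the following two.

- Rácz and Richey [10] computed the limiting distance between Wishart and Gaussian matrices when $d^3\asymp k$. Their answer has the form of our $j=3$ term.
- Onatski, Moreira and Hallin [11] found the Gaussian limit of the log-likelihood ratio for finite-rank perturbations of the identity when $d\asymp k$. Their covariance is the logarithmic kernel that appears in Section 5.1.

Our theorem allows both spectra to be arbitrary and to differ in every eigenvalue. It covers all polynomial scales below $k$, and it holds for spherical codes, whose projections are not determined in law by the spectrum.

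Several of our tools are borrowed. Yang [12] proved nearly optimal lower bounds for sketching Schatten norms by joining two specially constructed spectra with a moment-preserving path and bounding the Fisher information along it. That argument also uses Steinitz rearrangement, and Appendix C follows the same plan. Yang adds Gaussian noise and obtains bounds up to logarithmic factors, whereas we must work without added noise and keep the exact constant. Our construction of scores is the standard one from Malliavin calculus [13]. Our central limit theorem uses the moment method for signed cycles, as in [14].

## 3 Intuition Behind the Result

This section is heuristic and is not used in the proofs.

An unknown orthonormal change of basis hides everything about $A$ except its spectrum. Gaussian codes do the same, because $P$ and $PO$ have the same law for every orthogonal $O$. If the entries of $P$ are $N(0,1/d)$, then for small symmetric $\Theta$,
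$$\log\mathbb E\,e^{\operatorname{tr}(\Theta PAP^T)}=\sum_{j\ge1}\frac1{2j}\operatorname{tr}A^j\,\operatorname{tr}(2\Theta/d)^j .$$
Each term acts like a separate noisy channel. The $j$th channel transmits $\operatorname{tr}A^j$, the number of closed walks of length $j$, with noise of order $(k/d)^{j/2}$.

Spherical codes lack this symmetry, since the constraints $|p_x|=1$ single out the vertex basis. The constraints change the weight of a closed walk by a relative amount $1/d$, and only if the walk revisits a vertex. Such a walk has length at least four. The total effect is of order $k/d$, and it enters channels whose noise is at least $(k/d)^2$. We therefore expect the vertex basis to be hidden when $d\ll k$ and exposed when $d\gg k$.

## 4 Random Projections without a Codebook

### 4.1 Setting

All objects depend on a parameter $k\to\infty$. Fix $\epsilon>0$. Except in Section 6.2 and Appendix D, we assume
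$$k^\epsilon\le d\le k^{1-\epsilon},\qquad\text{and we put}\qquad \gamma=d/k,\quad J=\lceil 20/\epsilon\rceil .$$

A graph is *admissible* if it is simple and undirected, its maximum degree $\Delta$ is $k^{o(1)}$, and $k/2\le\operatorname{tr}A^2\le 2k$. Here $\operatorname{tr}A^2$ counts each edge once in each direction. Isolated vertices do not affect the projection, so we discard them.

More generally, a real symmetric matrix is *admissible* if it has at most $k^{1+o(1)}$ rows, operator norm $k^{o(1)}$, and $k/2\le\operatorname{tr}A^2\le2k$.

We write $\pi(A)=PAP^T$ when the columns of $P$ are independent uniform unit vectors, and $\pi_{\rm g}(A)$ when the entries of $P$ are independent $N(0,1/d)$. The total variation distance between laws is denoted TV. The smallest error in deciding between two equally likely hypotheses is $(1-\mathrm{TV})/2$. We call two graphs *indistinguishable* if their projections have $\mathrm{TV}\to0$.

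### 4.2 Spherical and Gaussian Codes

**Theorem 4.1.** For every admissible graph,
$$\mathrm{TV}\big(\pi(A),\pi_{\rm g}(A)\big)\le k^{o(1)}\big(\gamma^{1/2}+d^{-1/2}\big).$$

In particular, cospectral admissible graphs are indistinguishable.

### 4.3 Counting Closed Walks

For a $d\times d$ matrix $X$, the cycle statistic of [4, 5] is
$$\hat c_j(X)=\frac{d^j}{(d)_j}\sum_{a_1,\dots,a_j\text{ distinct}}X_{a_1a_2}X_{a_2a_3}\cdots X_{a_ja_1},$$
where $(d)_j=d(d-1)\cdots(d-j+1)$. It needs no codebook, and for fixed $j$ it can be computed in polynomial time.

**Theorem 4.2.** For an admissible graph with $\operatorname{tr}A^2=k$, any fixed finite collection of the variables
$$\sqrt{\gamma^j/(2j)}\,\big(\hat c_j(\pi(A))-\operatorname{tr}A^j\big),\qquad j\ge1,$$
converges in law to independent standard normal variables.

## 5 The Exact Distance between Projected Graphs

### 5.1 An Inner Product for Unlabeled Graphs

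With a shared codebook, the projection approximately preserves $\operatorname{tr}(A^TB)$, the number of common edges [1]. Without a codebook, the relevant quantity is
$$\langle A,B\rangle_\gamma=-\tfrac12\log\det(I-\gamma A\otimes B)=\sum_{j\ge1}\frac{\gamma^j}{2j}\operatorname{tr}A^j\operatorname{tr}B^j .$$
This is a weighted count of closed walks in the direct product of the two graphs. It ignores vertex labels, and it is additive in each argument under disjoint unions. The associated distance $\mu$ is given by
$$\mu^2=\sum_{j\ge1}\frac{\gamma^j}{2j}\,\delta_j^2,\qquad \delta_j=\operatorname{tr}B^j-\operatorname{tr}A^j .$$
Since $|\operatorname{tr}A^j|\le2k\|A\|^{j-2}$ for $j\ge2$, the terms with $j\ge J$ contribute $o(1)$.

### 5.2 Closed Walks Are All That Remains

**Theorem 5.1.** Let $A$ and $B$ be adjacency matrices of admissible graphs, with $\operatorname{tr}A^2=k$. Then
$$\mathrm{TV}\big(\pi(A),\pi(B)\big)=2\Phi(\mu/2)-1+o(1).$$
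If $\mu$ is bounded and $\alpha\in(0,1)$ is fixed, the largest power of a level-$\alpha$ test of $A$ against $B$ is
$$\Phi\big(\Phi^{-1}(\alpha)+\mu\big)+o(1).$$
Both values are attained, up to $o(1)$, by thresholding the statistic
$$T=\sum_{j<J}\frac{\gamma^j}{2j}\,\delta_j\,\hat c_j .$$
The same statements hold for $\pi_{\rm g}$ and any two admissible symmetric matrices.

## 6 Scaling Properties

### 6.1 The Compressive Range

The following properties are direct consequences of Theorem 5.1.

**Property 1 ($m$-order scaling).** Fix $m\ge1$ and let $d=k^{m/(m+1)+o(1)}$. Two admissible graphs with the same number of closed walks of each length up to $2m+2$ are indistinguishable.

The remaining terms of $\mu^2$ total at most $k^{2+o(1)}\gamma^{2m+3}\to0$. For example, any two regular admissible graphs of the same size and degree, with girth greater than $2m+2$, are indistinguishable. One may be a nonbipartite expander and the other bipartite and disconnected.

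**Property 2 (Connectivity).** Fix $j\ge3$. Let one graph be a single cycle on $k/2$ vertices, and let the other be a disjoint union of $j$-cycles on $k/2$ vertices. Then
$$\mu^2=(1+o(1))\,\frac{d^{\,j}}{2j\,k^{j-2}} .$$

Here $\delta_i=0$ for $i<j$, $|\delta_j|=k$, and $|\delta_i|\le2^ik$ for all $i$. Taking $j=2m+2$ shows that the length in Property 1 is optimal. Taking $j$ large shows that no dimension $d\le k^{1-\epsilon}$ in our range suffices to decide connectivity.

**Property 3 (Edge addition).** If one admissible graph is obtained from another by adding $s$ edges, in any positions, then $\mu=(1+o(1))\,sd/k$.

This holds because $\delta_2=2s$ and $|\delta_j|\le2js\Delta^{j-2}$ for $j\ge3$.

### 6.2 Beyond the Compressive Range

Gaussian codes never separate cospectral graphs, whatever the dimension. Spherical codes do. We use a classical cospectral pair: the hexagon with an isolated vertex, and the *spider* formed by joining three paths of length two at a common end.

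**Theorem 6.1.** Let $A$ and $B$ be the adjacency matrices of $N$ disjoint copies of these two graphs, so that $k=12N$. If $d/k\to\infty$, then $\mathrm{TV}(\pi(A),\pi(B))\to1$.

## 7 Discussion

Without its codebook, a compressive projection is as useful for comparing two graphs as a short list of closed-walk counts observed with independent Gaussian errors. The errors have variances $2j(k/d)^j$. The exponent at which information beyond the spectrum first appears is exactly $1$.

We do not treat the window $k^{1-o(1)}\le d=O(k)$, or graphs with polynomially large degrees. We also treat only undirected graphs, while [1] allows directed ones. For directed graphs we expect traces of words in $A$ and $A^T$ to replace $\operatorname{tr}A^j$. Our path between the two graphs uses diagonalization, so that case needs another idea.

## References

[1] F. Qiu. Random projections of sparse adjacency matrices. arXiv:2309.01360, 2023.

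[2] F. Qiu. Graph embeddings via tensor products and approximately orthonormal codes. arXiv:2208.10917, 2022.

[3] G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.

[4] Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[5] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[6] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.

[7] T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.

[8] M. Brennan, G. Bresler and B. Huang. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. *Random Structures Algorithms*, 2024.

[9] D. Chételat and M. T. Wells. The middle-scale asymptotics of Wishart matrices. *Ann. Statist.*, 2019.

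[10] M. Z. Rácz and J. Richey. A smooth transition from Wishart to GOE. *J. Theoret. Probab.*, 2019.

[11] A. Onatski, M. J. Moreira and M. Hallin. Signal detection in high dimension: the multispiked case. *Ann. Statist.*, 2014.

[12] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

[13] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

[14] D. Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.*, 2018.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[16] V. S. Grinberg and S. V. Sevastyanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

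## Appendix A. Auxiliary Lemmas

We use the following conventions.

- $a\lesssim b$ means $|a|\le k^{o(1)}b$. A quantity is *negligible* if it is smaller than every fixed power of $1/k$. Note that $\gamma^{J/2}\le k^{-10}$.
- $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ is the operator norm, and $|\cdot|_1$ is the sum of the absolute values of the entries.
- $\mathcal S$ is the space of symmetric $d\times d$ matrices. A *test function* is a smooth function on $\mathcal S$ whose derivatives of every order grow at most polynomially. By density, test functions with values in $[0,1]$ suffice for computing TV and power.

All estimates hold along arbitrary sequences, so they are uniform along the paths used below.

We need the matrix Chernoff bounds [15]. Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then
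$$\mathbb P\big(\lambda_{\min}(Y)\le\lambda_-/2\big)\le re^{-\lambda_-/(8R)},\qquad \mathbb P\big(\lambda_{\max}(Y)\ge2\lambda_+\big)\le re^{-\lambda_+/(3R)}.$$

### A.1 Differential Operators

Let $\partial_{ab}$ be the derivative on $\mathcal S$ in the direction $(e_ae_b^T+e_be_a^T)/2$, and put $D=\frac2d(\partial_{ab})_{a,b}$. This is a symmetric matrix of commuting operators. The derivative in the direction $pq^T+qp^T$ is $d\,p^TDq$.

An operator of order $j$ can be written $L=\langle\tau,\nabla^j\rangle$ with a symmetric tensor $\tau\in\mathcal S^{\otimes j}$. Define
$$\|L\|_*^2=j!\,(d\gamma/2)^j|\tau|^2 .$$
A *string* is an operator $p^TD^aq$ with $a\ge1$ and unit vectors $p,q$. A *monomial* is a product of strings and of traces $\operatorname{tr}D^b$ with $b\ge1$.

**Lemma A.1.** A monomial $L$ of order $j$ satisfies $\|L\|_*^2\le2^jj!\,\gamma^j$. For fixed $j$,
$$\|\operatorname{tr}D^j\|_*^2=(2j+O(1/d))\,\gamma^j .$$

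*Proof.* Before symmetrization, the coefficient tensor of $L$ has squared norm at most $(2/d)^{2j}d^j$. Symmetrization is an orthogonal projection, which gives the first claim.

The inner product of two products of $j$ entries of $D$ is a sum over the $j!$ matchings of their factors. A matched pair $D_{ab},D_{a'b'}$ contributes the factor $(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/k$. Hence $\|\operatorname{tr}D^j\|_*^2=k^{-j}\sum d^{\,c}$. The sum runs over the $2^jj!$ ways to glue the sides of one $j$-gon to those of another, and $c$ is the number of classes of identified corners. Each class contains a corner of each polygon. So $c\le j$, with equality exactly for the $2j$ rotations and reflections. ∎

### A.2 Scores

Let $Z$ and $\rho$ be random elements of $\mathcal S$, and let $\chi\in[0,1]$ be a random variable. We call $\rho$ a *score* for $Z$ with *weight* $\chi$ and *level* $\theta$ if
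$$\mathbb E[\chi\nabla F(Z)]=\mathbb E[F(Z)\rho],\qquad \mathbb E\langle\rho,M\rangle^2\le\theta|M|^2$$
for all test functions $F$ and all $M\in\mathcal S$. Taking $F=1$ shows that $\mathbb E\rho=0$.

Suppose that $(Z_i,\rho_i,\chi_i)$, $i\le j$, are independent triples of level $\theta$. Let $X=Y+\sum_i Z_i$, with $Y$ independent of them. Applying the definition once for each $i$ gives, for every fixed tensor $\tau$,
$$\mathbb E\big[\chi_1\cdots\chi_j\langle\tau,\nabla^jF(X)\rangle\big]=\mathbb E\big[F(X)\langle\tau,\rho_1\otimes\cdots\otimes\rho_j\rangle\big],\qquad \mathbb E\langle\tau,\rho_1\otimes\cdots\otimes\rho_j\rangle^2\le\theta^j|\tau|^2. \tag{1}$$

**Lemma A.2 (Gaussian codes).** Let $\Lambda$ be diagonal of size $n\lesssim k$, with $\|\Lambda\|\lesssim1$ and $k_1=\operatorname{tr}\Lambda^2\asymp k$. Then $\pi_{\rm g}(\Lambda)$ has a score with weight $1$ and level $(1+o(1))\,d^2/(2k_1)$.

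*Proof.* Put $W=P\Lambda^2P^T$. Bernstein's inequality and a $\frac14$-net of the sphere give $\|(d/k_1)W-I\|\le2\gamma^{1/4}$, except with probability at most $2\cdot9^d\exp(-c\gamma^{1/2}k_1/\|\Lambda\|^2)$. This probability is negligible.

At least $k_1/(2\|\Lambda\|^2)\ge2d$ entries of $\Lambda^2$ are at least $k_1/(2n)$. Hence $W\succeq k^{-o(1)}d^{-1}W_0$, where $W_0$ is a standard Wishart matrix with $2d$ degrees of freedom. Each diagonal entry of $W_0^{-1}$ is the reciprocal of a chi-squared variable with $d+1$ degrees of freedom. So each fixed moment of $\|W^{-1}\|$ is at most polynomial in $k$. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E\|W^{-1}\|^2\le(1+o(1))(d/k_1)^2. \tag{2}$$

Consider the vector field $V(P)=\frac12MW^{-1}P\Lambda$. The derivative of $P\Lambda P^T$ along $V$ is $V\Lambda P^T+P\Lambda V^T=M$. Gaussian integration by parts therefore gives a score with $\langle\rho,M\rangle=d\langle V,P\rangle-\operatorname{div}V$, and
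$$\mathbb E\langle\rho,M\rangle^2\le d\,\mathbb E|V|^2+\mathbb E|\nabla V|^2 .$$
The integration is justified by replacing $W$ with $W+sI$, letting $s\to0$, and using the moment bounds above.

We have $|V|^2\le\frac14\|W^{-1}\||M|^2$. The derivative of $V$ in a direction $\eta$ is
$$\tfrac12MW^{-1}\eta\,\Lambda(I-\Lambda P^TW^{-1}P\Lambda)-\tfrac12MW^{-1}P\Lambda^2\,\eta^T\,W^{-1}P\Lambda .$$
The matrix in parentheses is an orthogonal projection. The matrix $W^{-1}P\Lambda$ has rank $d$ and squared operator norm $\|W^{-1}\|$. Therefore
$$|\nabla V|\le\tfrac12\|W^{-1}\|\,|M|\,\big(\sqrt{k_1}+\|\Lambda\|\sqrt d\big).$$
By (2), each of $d\,\mathbb E|V|^2$ and $\mathbb E|\nabla V|^2$ is at most $(1+o(1))d^2|M|^2/(4k_1)$. ∎

**Lemma A.3 (Spherical codes).** Let $w_1,\dots,w_N\in\mathbb R^d$ be fixed, with $N\le2k$ and $|w_z|\lesssim1$. Suppose that $\frac\kappa2I\preceq\sum_z w_zw_z^T\preceq2\kappa I$ for some $\kappa\gtrsim1/\gamma$. Let $h_1,\dots,h_N$ be independent uniform unit vectors. Then
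$$Z=\sum_z(h_zw_z^T+w_zh_z^T)$$
has a score of level $\lesssim d\gamma$ whose weight equals $1$ outside an event of negligible probability.

*Proof.* Define a linear map $K$ from $\mathcal S$ to the tangent space of the product of spheres by
$$(K\Theta)_z=(I-h_zh_z^T)\Theta w_z .$$
The derivative of $Z$ along a tangent vector $V$ is $2K^*V$.

The operator $\Gamma=K^*K$ is a sum of $N$ independent positive semidefinite operators of norm $\lesssim1$, and
$$\mathbb E\langle\Theta,\Gamma\Theta\rangle=(1-1/d)\sum_z|\Theta w_z|^2\ge\kappa|\Theta|^2/4 .$$
By matrix Chernoff, $\lambda_{\min}(\Gamma)>\kappa/8$ except with negligible probability. Let $\chi$ be the piecewise linear function of $\lambda_{\min}(\Gamma)$ that is $0$ below $\kappa/16$ and $1$ above $\kappa/8$. Its Lipschitz constant in $(h_z)$ is polynomial in $k$, so $\mathbb E|\nabla\chi|^2$ is negligible.

Put $V=\frac12K\Gamma^{-1}M$. The derivative of $Z$ along $V$ is $M$, so $\langle\rho,M\rangle=-\operatorname{div}(\chi V)$ defines a score with weight $\chi$. The product of spheres has Ricci curvature $d-2$, and the integrated Bochner identity gives
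$$\mathbb E\langle\rho,M\rangle^2\le(d-2)\,\mathbb E|\chi V|^2+\mathbb E|\nabla(\chi V)|^2 .$$

On the support of $\chi$ we have $\|K\Gamma^{-1}\|^2\le16/\kappa$, and so $|V|^2\le4|M|^2/\kappa$. Let a dot denote the derivative in a unit tangent direction at $h_z$. Then $|\dot K\Theta|\le|\Theta w_z|$ and $|\dot K^*y|\le|w_z||y_z|$, and
$$2\dot V=(I-K\Gamma^{-1}K^*)\,\dot K\,\Gamma^{-1}M-2K\Gamma^{-1}\dot K^*V .$$
The operator in parentheses is an orthogonal projection, and the covariant derivative is a projection of $\dot V$. Summing over the $d-1$ directions at each $z$ gives
$$|\nabla V|^2\lesssim d\sum_z|(\Gamma^{-1}M)w_z|^2+\frac d\kappa|V|^2\lesssim\frac d\kappa|M|^2 .$$
Thus the level is $\lesssim d/\kappa\lesssim d\gamma$. ∎

## Appendix B. From Spherical to Gaussian Codes

### B.1 Changing Edge Weights

The next lemma shows that a change of edge weights is felt only through the traces of powers, even with spherical codes. The noise needed for its proof comes from a distant part of the graph.

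**Lemma B.1.** In an admissible graph, let $U$ be a set of vertices such that at least half of all vertices have distance greater than $J+1$ from $U$. Let $A_t$, $0\le t\le1$, be a $C^1$ path of symmetric matrices whose entries lie in $[\frac12,\frac32]$ on edges and vanish elsewhere. Suppose that the entries outside $U\times U$ are constant in $t$. Then
$$\mathrm{TV}\big(\pi(A_0),\pi(A_1)\big)\lesssim\frac1k+\int_0^1\Big(\sum_{j=2}^{J-1}\gamma^{j/2}\Big|\frac{d}{dt}\operatorname{tr}A_t^j\Big|+\frac{|\dot A_t|_1}{k}\Big)dt .$$

*Proof.* **Step 1: smoothing.** The graph has $\gtrsim k$ vertices. Greedily choose $J$ disjoint groups of $\gtrsim k$ vertices each, called *centers*. We require the centers to have pairwise distance at least $3$, and distance greater than $J+1$ from $U$.

For a center $z$ put $w_z=\sum_x(A_t)_{zx}p_x$, which does not depend on $t$. These vectors are independent and rotation invariant, with $|w_z|\le2\Delta$ and $\mathbb E|w_z|^2\ge\frac14$. By matrix Chernoff, every group satisfies the hypothesis of Lemma A.3 except with negligible probability.

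Condition on the codes of all non-centers at distance greater than $J$ from $U$. These codes determine the $w_z$, and we assume that the hypothesis of Lemma A.3 holds. Write
$$\pi(A_t)=Y_t+Z_1+\dots+Z_J,$$
where $Z_i$ collects the edges at the centers of group $i$. The summands are conditionally independent. Let $\chi_i$ be the weight given by Lemma A.3 for $Z_i$. For a test function $0\le F\le1$, define
$$f(Y)=\mathbb E\big[\chi_1\cdots\chi_J\,F(Y+Z_1+\dots+Z_J)\big].$$
Then $\mathbb EF(\pi(A_t))-\mathbb Ef(Y_t)$ is negligible. By (1) and Lemma A.1, every monomial $L$ of order $j\le J$ satisfies
$$\sup_Y|Lf(Y)|\lesssim\gamma^{j/2}. \tag{3}$$

**Step 2: each string gains a factor $1/d$.** Fix $t$ and write $A$ for $A_t$. We consider monomials whose strings have the form $p_x^TD^ap_y$, and we abbreviate $[L]=\mathbb E[(Lf)(Y_t)]$.

Let $c(q,j)$ be the maximum of $|[L]|$ over monomials of order $j$ with $q$ strings, all of whose end vertices lie within distance $j$ of $U$. Put $c(q,j)=0$ if there is no such monomial. For $j\le J$, the codes of these end vertices are still independent and uniform, and none of these vertices is adjacent to a center. We claim that
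$$c(q,j)\lesssim d^{-q}\gamma^{j/2}+k^{-10}\qquad(1\le j\le J). \tag{4}$$

For a uniform unit vector $p$ and a smooth vector field $V$ on $\mathbb R^d$, the divergence theorem on the sphere states that
$$(d-1)\,\mathbb E\langle p,V\rangle=\mathbb E\big[\operatorname{div}V-p^T(\nabla V)p\big].$$
Take $j<J$ and $L=(p_x^TD^ap_y)L'$. Apply this identity in the variable $p_x$ with $V=D^ap_y\,L'f(Y_t)$. The derivative can fall on an explicit occurrence of $p_x$ in $V$, or on $Y_t$. In the second case it acts as $d\sum_zA_{xz}Dp_z$. If $p_x$ has $\nu$ explicit occurrences in $V$, we obtain
$$(d-1+\nu)[L]=\sum_{i=1}^{\nu}[L_i]+d\sum_zA_{xz}\big[(p_z^TD^{a+1}p_y)L'\big]-d\sum_zA_{xz}\big[(p_x^TDp_z)L\big]. \tag{5}$$
Here $L_i$ arises by contracting the first $p_x$ with its $i$th other occurrence. This either closes a string into a trace or joins two strings into one. So $L_i$ has order $j$ and $q-1$ strings, and
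$$c(q,j)\lesssim d^{-1}c(q-1,j)+c(q,j+1)+c(q+1,j+1).$$
Inequality (3) gives (4) when $q=0$ or $j=J$. The general case follows by downward induction on $j$ and upward induction on $q$.

**Step 3: summing over walks.** Put $M_j(x,y)=[p_x^TD^jp_y]$ and $\ell_j=[\operatorname{tr}D^j]$. Let $j<J$, and let $x$ and $y$ lie within distance $j$ of $U$. For a single string we have $\nu=\mathbf 1_{x=y}$, and (5) becomes
$$M_j(x,y)=\mathbf 1_{x=y}\frac{\ell_j}d+\sum_zA_{xz}M_{j+1}(z,y)+\Big\{\mathbf 1_{x\ne y}\frac{M_j(x,y)}d-\sum_zA_{xz}\big[(p_x^TDp_z)(p_x^TD^jp_y)\big]\Big\}.$$
By (4), the sum inside the braces is $\lesssim\gamma/d^2$. If $x\ne y$, the same identity and (4) give $M_j(x,y)\lesssim\gamma/d$. So the whole expression in braces is $\lesssim\gamma/d^2$.

Iterate the identity, and bound $M_J$ by (3). For $x,y\in U$ this gives
$$M_1(x,y)-\frac1d\sum_{j<J}(A^{j-1})_{xy}\,\ell_j\lesssim\frac{\gamma}{d^2}.$$
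Now $\frac d{dt}\mathbb Ef(Y_t)=\frac d2\sum_{x,y}\dot A_{xy}M_1(x,y)$ and $\gamma/d=1/k$. Therefore
$$\frac d{dt}\mathbb Ef(Y_t)-\sum_{j<J}\frac{\ell_j}{2j}\,\frac d{dt}\operatorname{tr}A_t^j\lesssim\frac{|\dot A_t|_1}k .$$
The term $j=1$ vanishes because $\operatorname{tr}A_t=0$, and $\ell_j\lesssim\gamma^{j/2}$ by (3). Integrating over $t$ and averaging over the conditioning proves the lemma. ∎

### B.2 Proof of Theorem 4.1

A Gaussian code can be written $\sqrt{1+\eta_x}\,p_x$, where $p_x$ is uniform on the sphere and $\eta_x$ is independent of it. We have $\mathbb E\eta_x=0$ and $\mathbb E|\eta_x|^r=O(d^{-r/2})$ for fixed $r$. Thus $\pi_{\rm g}(A)$ has the law of $\pi(RAR)$, where $R^2=\operatorname{diag}(1+\eta_x)$. By convexity of TV, it suffices to bound the average over $\eta$ of $\mathrm{TV}(\pi(A),\pi(RAR))$. Except with negligible probability, $|\eta_x|\le\frac12$ for all $x$.

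Partition the $n$ vertices into $\lesssim1$ classes, each of size at most $n/(2(\Delta+1)^{J+2})$. We switch on the variables $\eta_x$ one class at a time. During one such stage,
$$A_t=R_tAR_t,\qquad R_t^2=\operatorname{diag}(1+t_x\eta_x),$$
where $t_x=t$ on the current class and $t_x\in\{0,1\}$ elsewhere. Lemma B.1 applies, with $U$ consisting of the current class and its neighbors. We have $|\dot A_t|_1\lesssim\sum_x|\eta_x|$, whose mean is $O(k/\sqrt d)$.

Next,
$$\operatorname{tr}A_t^j=\sum_{\text{closed walks }x_1\cdots x_j}\ \prod_{i=1}^j(1+t_{x_i}\eta_{x_i}).$$
We estimate the $t$-derivative of this sum under the unconditioned law of $\eta$. The derivative of each summand is a polynomial in $\eta$ with bounded coefficients and no constant term. So its mean and its variance are both $O(1/d)$. For $j\le3$ its mean is zero, because a closed walk of that length in a loopless graph has distinct vertices.

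There are $\lesssim k$ walks, and each shares a vertex with $\lesssim1$ others. Hence
$$\mathbb E\Big|\frac d{dt}\operatorname{tr}A_t^j\Big|\lesssim\gamma^{-1/2}+\gamma^{-1}\mathbf 1_{j\ge4}.$$
After multiplication by $\gamma^{j/2}$, this is $\lesssim\gamma^{1/2}$ for $2\le j<J$. Each stage therefore costs $\lesssim\gamma^{1/2}+d^{-1/2}$ on average, and there are $\lesssim1$ stages. ∎

## Appendix C. The Testing Problem for Gaussian Codes

The law of $\pi_{\rm g}(A)$ depends only on the nonzero eigenvalues of $A$. We may therefore work with diagonal matrices $\Lambda=\operatorname{diag}(\lambda_x)$.

### C.1 The Cycle Statistics

**Lemma C.1.** Let $\Lambda$ be admissible, with $\operatorname{tr}\Lambda^2=(1+o(1))k$. Under $\pi_{\rm g}(\Lambda)$ we have $\mathbb E\hat c_j=\operatorname{tr}\Lambda^j$. Any fixed finite collection of the variables $\gamma^{j/2}(\hat c_j-\operatorname{tr}\Lambda^j)$ converges to independent $N(0,2j)$ variables, both in law and in second moments.

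*Proof.* Let $\xi_a/\sqrt d$ be the rows of $P$, and put $\Xi_a=\xi_a\xi_a^T-I$. Then
$$\hat c_j=\frac1{(d)_j}\sum_{a_1,\dots,a_j\text{ distinct}}\operatorname{tr}\prod_{i=1}^j\Lambda(I+\Xi_{a_i}).$$
Expand the product. The term with no factor $\Xi$ is $\operatorname{tr}\Lambda^j$. A term with $r\ge1$ such factors has the form
$$\frac1{(d)_r}\sum_{a_1,\dots,a_r\text{ distinct}}\ \sum_{x_1,\dots,x_r}\ \prod_{i=1}^r\lambda_{x_i}^{m_i}(\Xi_{a_i})_{x_ix_{i+1}},\qquad m_i\ge1,\quad x_{r+1}=x_1 .$$

Each product of entries of the $\Xi_a$ is a Hermite monomial of degree $2r$, and each Hermite monomial arises from $O(1)$ index tuples. So the term is centered, and its variance is $O(d^{-r}\prod_i\operatorname{tr}\Lambda^{2m_i})\lesssim\gamma^{-r}$. In the term with $r=j$, the tuples with a repeated $x_i$ likewise contribute variance $\lesssim\gamma^{-j}/k$. Up to an error tending to zero in $L^2$, the variable $\gamma^{j/2}(\hat c_j-\operatorname{tr}\Lambda^j)$ therefore equals
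$$S_j=(dk)^{-j/2}\sum_{\substack{a_1,\dots,a_j\text{ distinct}\\x_1,\dots,x_j\text{ distinct}}}\ \prod_{i=1}^j\lambda_{x_i}(\Xi_{a_i})_{x_ix_{i+1}} .$$

A summand of $S_j$ corresponds to a $2j$-cycle in the complete bipartite graph of rows and columns, or to a single edge if $j=1$. It is a multiple of a product of independent centered variables, one for each edge.

Expand a mixed moment of the $S_j$. A tuple of summands contributes only if each of its edges, and hence each of its vertices, is used at least twice. Group the tuples by their pattern of coincidences. Summing over a row used $s$ times gives a factor at most $d^{1-s/2}$. Summing over a column used $s$ times gives a factor at most $k^{-s/2}\sum_x|\lambda_x|^s$. Both factors are $1+o(1)$ if $s=2$, and $o(1)$ if $s\ge3$.

So only patterns in which every vertex is used exactly twice survive. In such a pattern, two summands that share an edge must share all their edges at its endpoints. By connectivity they have the same edge set, so the summands coincide in pairs. A pair of $2j$-cycles contributes $2j+o(1)$, since such a cycle has $2j$ labelings. A pair of single edges contributes $\mathbb E(\xi_{11}^2-1)^2+o(1)=2+o(1)$. The limiting moments are thus those of independent $N(0,2j)$ variables. ∎

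Theorem 4.2 follows from this lemma and Theorem 4.1.

### C.2 The Speed of a Path

For a path $\Lambda_t$, write $\mathbb E_tF=\mathbb EF(\pi_{\rm g}(\Lambda_t))$.

**Lemma C.2.** Let $\Lambda_t$ be a continuous, piecewise $C^1$ path of admissible diagonal matrices, with $\operatorname{tr}\Lambda_t^2=(1+o(1))k$ and $|\dot\Lambda_t|_1\le k^2$. Uniformly over $t$ and over test functions $F$,
$$\Big|\frac d{dt}\mathbb E_tF\Big|\le\big((1+o(1))\,v_t+o(1)\big)\,(\mathbb E_tF^2)^{1/2},\qquad v_t^2=\sum_{j<J}\frac{\gamma^j}{2j}\Big(\frac d{dt}\operatorname{tr}\Lambda_t^j\Big)^2 .$$

*Proof.* Let $p_x$ be the Gaussian columns of $P$, and put $M_j(x)=\mathbb E[(p_x^TD^jp_x)F(P\Lambda_tP^T)]$. Gaussian integration by parts in $p_x$ gives
$$M_j(x)=\frac1d\,\mathbb E_t[\operatorname{tr}D^jF]+\lambda_xM_{j+1}(x).$$
Since $\frac d{dt}\mathbb E_tF=\frac d2\sum_x\dot\lambda_xM_1(x)$, iterating yields
$$\frac d{dt}\mathbb E_tF=\sum_{j<J}\mathbb E_t[L_jF]+\frac d2\sum_x\dot\lambda_x\lambda_x^{J-1}M_J(x),\qquad L_j=\frac1{2j}\Big(\frac d{dt}\operatorname{tr}\Lambda_t^j\Big)\operatorname{tr}D^j. \tag{6}$$

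Fix an integer $Q>J$. Since $\|\Lambda_t\|\lesssim1$, we can split the indices into $Q$ groups, each with $\sum\lambda_x^2=(1+o(1))k/Q$. This writes the projection as a sum of $Q$ independent matrices. By Lemma A.2 they have scores $\rho_1,\dots,\rho_Q$ with weight $1$ and level $(1+o(1))Qd\gamma/2$.

To bound $M_J(x)$, condition on $p_x$ and apply (1) to $J$ groups that do not contain $x$. Lemma A.1, the bound $\mathbb E|p_x|^4=O(1)$ and Cauchy–Schwarz give $M_J(x)\lesssim k^{-10}(\mathbb E_tF^2)^{1/2}$. So the last sum in (6) is $o(1)(\mathbb E_tF^2)^{1/2}$.

Write $L_j=\langle\tau_j,\nabla^j\rangle$, and average (1) over all sets of $j$ groups. The first sum in (6) becomes $\mathbb E[F\psi]$, where
$$\psi=\sum_{j<J}\binom Qj^{-1}\sum_{i_1<\dots<i_j}\langle\tau_j,\rho_{i_1}\otimes\cdots\otimes\rho_{i_j}\rangle .$$
The scores are independent and centered, so all these summands are orthogonal. Hence
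$$\mathbb E\psi^2\le(1+o(1))\sum_{j<J}\frac{Q^j}{(Q)_j}\,\|L_j\|_*^2 .$$
By Lemma A.1, $\sum_{j<J}\|L_j\|_*^2=(1+o(1))v_t^2$. Since $Q$ can be arbitrarily large, Cauchy–Schwarz completes the proof. ∎

### C.3 A Path with Affine Moments

**Lemma C.3.** Let $A$ and $B$ be admissible. There are a diagonal matrix $\Lambda_*$ of size $\lesssim1$ and norm $O(1)$, and a continuous, piecewise $C^1$ path $\Lambda_t$ of diagonal matrices of size $\lesssim k$, with the following properties.

1. $\Lambda_0$ and $\Lambda_1$ have the nonzero eigenvalues of $A\oplus\Lambda_*$ and $B\oplus\Lambda_*$, respectively.
2. $\|\Lambda_t\|\lesssim1$ and $|\dot\Lambda_t|_1\lesssim k$.
3. $\operatorname{tr}\Lambda_t^j$ is affine in $t$ for every $j\le J$.

*Proof.* Pad the two spectra with zeros to obtain lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Put $u_i=(b_i^j-a_i^j)_{j\le J}\in\mathbb R^J$, and let $\bar u$ be the mean of these vectors.

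The Steinitz lemma [16] states that vectors of norm at most $1$ in $\mathbb R^J$ with sum zero can be ordered so that every partial sum has norm at most $J$. Order the indices so that all partial sums of $u_i-\bar u$ are $\lesssim1$.

During the time interval $[\frac{i-1}n,\frac in]$, move the $i$th entry linearly from $a_i$ to $b_i$. Let $e(t)\in\mathbb R^J$ be the vector of the first $J$ power sums, minus its affine interpolation. Then $e(0)=e(1)=0$, $|e|\lesssim1$ and $|\dot e|\lesssim k$.

The map $\phi(y)=(\sum_iy_i^j)_{j\le J}$ on $\mathbb R^J$ has a nonsingular Vandermonde Jacobian at $y^0=(1,\dots,J)$. So it has a smooth local inverse. For a sufficiently large integer $R\lesssim1$, append $R$ copies of the $J$ entries of
$$\phi^{-1}\big(\phi(y^0)-e(t)/R\big).$$
These entries cancel $e(t)$ exactly. Take $\Lambda_*$ to consist of $R$ copies of $y^0$. ∎

### C.4 Proof of Theorem 5.1

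By Theorem 4.1 it suffices to treat $\pi_{\rm g}$. Passing to subsequences, we may assume that $\mu$ has a limit in $[0,\infty]$.

Suppose first that $\mu\to\infty$. Apply Lemma C.1 to $A$, and to $B$ with $\operatorname{tr}B^2$ in place of $k$. The two means of $T$ differ by $\mu^2+o(1)$, and both variances are $O(\mu^2)$. Chebyshev's inequality gives $\mathrm{TV}\to1$.

Now suppose that $\mu$ is bounded. Then $|\delta_2|\le2\mu/\gamma=o(k)$. By Lemma C.1, the statistic $T$ is asymptotically normal under both hypotheses, with variance $\mu^2+o(1)$ and with means $\mu^2+o(1)$ apart. Thresholding $T$ therefore attains the stated values. (If $\mu\to0$, these are the values of a trivial test.) It remains to show that no test does better.

Take $\Lambda_*$ and $\Lambda_t$ from Lemma C.3. The paths $A\oplus t\Lambda_*$ and $B\oplus t\Lambda_*$ have $v_t\lesssim\gamma^{1/2}$. By Lemma C.2, appending $\Lambda_*$ changes each law by $o(1)$ in total variation. So we may compare $\Lambda_0$ with $\Lambda_1$.

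Along $\Lambda_t$ we have $\operatorname{tr}\Lambda_t^2=(1+o(1))k$, and $\frac d{dt}\operatorname{tr}\Lambda_t^j=\delta_j$ for $j\le J$. Thus $v_t=\mu+o(1)$. Lemma C.2 and the Riesz representation theorem give functions $\psi_t$ such that, for every test function $F$,
$$\frac d{dt}\mathbb E_tF=\mathbb E_t[F\psi_t],\qquad\mathbb E_t\psi_t^2\le\mu^2+o(1).$$

Put $T_t=T-\mathbb E_tT$. Taking $F=1$ and $F=T$, and using Lemma C.1, we find
$$\mathbb E_t[T_t\psi_t]=\frac d{dt}\mathbb E_tT=\mu^2+o(1),\qquad\mathbb E_tT_t^2=\mu^2+o(1).$$
Expanding the square now gives $\mathbb E_t(\psi_t-T_t)^2=o(1)$, uniformly in $t$.

Fix $\eta\in(0,\frac12)$ and let $F$ be a test function with $\eta\le F\le1-\eta$. Put $\beta(t)=\mathbb E_tF$ and $z=\Phi^{-1}(\beta(t))$. Since $0\le F\le1$,
$$\beta'(t)=\mathbb E_t[FT_t]+o(1)\le\mathbb E_t(T_t+\mu z)_+-\mu z\,\beta(t)+o(1).$$
By Lemma C.1, $\mathbb E_t(T_t+\mu z)_+=\mu\big(\Phi'(z)+z\Phi(z)\big)+o(1)$. Hence $\beta'(t)\le\mu\,\Phi'(z)+o(1)$.

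As $\Phi'(z)$ is bounded below, it follows that $\frac d{dt}\Phi^{-1}(\beta(t))\le\mu+o(1)$. Integrating,
$$\mathbb E_1F\le\Phi\big(\Phi^{-1}(\mathbb E_0F)+\mu\big)+o(1). \tag{7}$$
For a general $0\le F\le1$, apply (7) to $\eta+(1-2\eta)F$ and then let $\eta\to0$. This proves (7) uniformly over all tests, which is the bound on power. Finally,
$$\sup_z\big(\Phi(z+\mu)-\Phi(z)\big)=2\Phi(\mu/2)-1,$$
which gives the bound on total variation. ∎

## Appendix D. Proof of Theorem 6.1

Both seven-vertex graphs have eigenvalues $\pm2,\pm1,\pm1,0$. Let $M$ be either $A$ or $B$. Put $n=7N$, $X=\pi(M)$ and $\mathcal E=P^TP-I$. The diagonal of $\mathcal E$ is zero because the codes are unit vectors. We use the statistic
$$\Psi=10\operatorname{tr}X^2-\operatorname{tr}X^4 .$$

Expand $\operatorname{tr}X^j=\operatorname{tr}\big((M(I+\mathcal E))^j\big)$ in powers of $\mathcal E$. The part of $\Psi$ that is linear in $\mathcal E$ is
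$$4\operatorname{tr}\big((5M^2-M^4)\mathcal E\big)=16\operatorname{tr}(\Pi\mathcal E),$$
where $\Pi$ is the orthogonal projection onto the range of $M$. This holds because $5x^2-x^4=4$ at $x=\pm1,\pm2$.

**The higher terms.** These have the form $R=\operatorname{tr}(M^{m_1}\mathcal E\cdots M^{m_r}\mathcal E)$ with $2\le r\le4$. Their gradients satisfy $|\nabla_PR|=O(\sqrt n\,\|P\|\,\|\mathcal E\|^{r-1})$.

By [17, Theorem 5.58], all singular values of $P$ lie within $(C\sqrt n+s)/\sqrt d$ of $1$ with probability at least $1-2e^{-cs^2}$. Hence $\mathbb E\|\mathcal E\|^q=O((k/d)^{q/2})$ for fixed $q$. The Poincaré inequality on the product of spheres now gives
$$\operatorname{Var}R\le\frac{\mathbb E|\nabla_PR|^2}{d-1}=O\big((k/d)^2\big).$$

**The hexagons.** Here $\Pi$ is diagonal, so the linear part vanishes and $\operatorname{Var}\Psi=O((k/d)^2)$. By Chebyshev's inequality, $\Psi$ lies in a deterministic interval $\mathcal I$ of length $(k/d)^{3/4}$ with probability tending to $1$.

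**The spiders.** Here $\Pi=I-\sum_{i\le N}v_iv_i^T$. The vector $v_i$ equals $\frac12$ at the center of the $i$th spider, $-\frac12$ at its three leaves, and $0$ elsewhere. The linear part is
$$-16\sum_{i\le N}\big(|Pv_i|^2-1\big).$$
The variables $|Pv_i|^2-1$ are independent and centered, with variance $3/(2d)$ and fourth moment $O(d^{-2})$. By Lyapunov's theorem and the bound on the higher terms, $(\Psi-\mathbb E\Psi)/\sqrt{k/d}$ converges to a nondegenerate normal law.

The interval $\mathcal I$ has length $o(\sqrt{k/d})$, so for the spiders $\Psi$ lies in $\mathcal I$ with probability tending to $0$. The event $\{\Psi\in\mathcal I\}$ thus separates the two graphs. ∎
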